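# Embedding Learning From Comparisons

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Unannotated data often say only which of two items is closer to a third. Such comparisons do not determine an embedding of the items. We show that they are nevertheless almost as useful for margin-based prediction as the embedding itself. In every dimension and for every configuration, the linear functions of all unit-ball embeddings that agree with the comparisons have Rademacher complexity $O(\sqrt{\log n/n})$, against $O(\sqrt{1/n})$ for one known embedding. The logarithm is necessary. The worst-case minimax regression risk is of exact order $\sqrt{\log n/n}$, and classification at margin $\gamma$ takes of order $\gamma^{-2}\log(1/\gamma)$ labels. Fitting the embedding jointly with the predictor attains both orders by semidefinite programming. Fixing the embedding first loses a polynomial factor: for some comparisons, every linear smoother has worst-case risk at least of order $n^{-3/8}$. The upper bounds extend to ReLU networks and to partly incorrect comparisons.

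**KEYWORDS:** Kernel learning; Minimax rate; Ordinal embedding; Rademacher chaos; Two-stage method

## 1. Introduction

Words, images and other unstructured items are commonly analyzed in two stages. An embedding is computed from unannotated data, and a predictor is then fitted to the embedded items. Dai, Shen, and Wang (2022) proposed *embedding learning*, which fits both together and uses the unannotated data as a constraint. Their aims were to predict nearly as well as with a known optimal embedding, and better than a two-stage method. Their explicit rates concern quadratic graph losses. They also introduced an ordinal loss, built from comparisons of distances, but gave no rate for it.

Theory for comparisons has concentrated on recovering the embedding. Kleindessner and von Luxburg (2014), Arias-Castro (2017), and Ellenberg and Jain (2019) treated points that fill a domain of fixed dimension. Jain, Jamieson, and Nowak (2016) obtained recovery from a known noise model, through which the responses carry numerical information. Arvanitakis et al. (2026) studied the prediction of further comparisons. For predicting labels, Kleindessner and von Luxburg (2017) built kernels from comparisons. Perrot and von Luxburg (2019) used boosting, with a guarantee in terms of the margin of the boosted vote rather than that of the hidden embedding.

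Two questions remain. How many additional labels are needed when a high-dimensional embedding is replaced by its comparisons? Can joint fitting beat the best embedding that could be fixed in advance? For linear prediction, quadratic losses cannot give such a gain, because the joint method is then itself a fixed kernel method (Section 6.2).

We answer the first question up to absolute constants and the second affirmatively. Table 1 summarizes the results. The upper bounds make no assumption on the dimension, the distribution of items, or the gaps between compared distances.

**Table 1.** Worst-case orders for linear prediction from $n$ labels.

| Method | Regression risk | Labels needed at margin $\gamma$ |
|---|---|---|
| True embedding known | $n^{-1/2}$ | $\gamma^{-2}$ |
| Best method using comparisons | $(\log n/n)^{1/2}$ | $\gamma^{-2}\log(1/\gamma)$ |
| Embedding learner | $(\log n/n)^{1/2}$ | $\gamma^{-2}\log(1/\gamma)$ |
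| Two-stage method | at least $n^{-3/8}$ | at least $\gamma^{-10/3}$ |

NOTE: The first row is classical. The last row concerns the methods in Theorem 3, with squared error in both columns.

The main tool is combinatorial. Suppose that each vertex of a graph is joined to an initial segment of its own ranking of the other vertices. We show that $O(k)$ adaptively chosen entries determine the adjacency matrix, apart from a set of entries of spectral norm $O(n/k)$.

Section 2 sets up the problem, and Section 3 bounds its complexity. Section 4 gives the minimax rates, Section 5 treats computation, and Section 6 compares other methods. Section 7 concludes. The longer proofs follow in the supplementary materials.

## 2. Embedding Learning

Throughout, $c$ denotes a positive absolute constant that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\succeq$ for the positive semidefinite order.

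### 2.1. Embedding Loss

Let $\mathcal S$ be a finite set of items. A *ranking* gives, for each $s\in\mathcal S$, a linear order $\prec_s$ on $\mathcal S$ that begins with $s$. We read $t\prec_s u$ as "$t$ is at least as close to $s$ as $u$ is." For an embedding $\mathcal X:\mathcal S\to\mathbb R^p$, put
$$
U(\mathcal X)=|\mathcal S|^{-3}\,\#\{(s,t,u): t\prec_s u,\ \|\mathcal X(s)-\mathcal X(t)\|>\|\mathcal X(s)-\mathcal X(u)\|\}.
$$
This is loss (4) of Dai, Shen, and Wang (2022) with equal weights, except that ties are not charged.

**Definition 1.** An embedding is *feasible* if it takes values in the unit ball of some $\mathbb R^p$ and $U(\mathcal X)=0$. Let $\mathcal D$ be the set of feasible embeddings, and let
$$
\mathcal H=\{s\mapsto\beta^\top\mathcal X(s):\mathcal X\in\mathcal D,\ \|\beta\|\le1\}.
$$

If an unknown embedding in the unit ball generated the ranking, then it is feasible. So is its Gaussian feature map at every bandwidth. Thus $\mathcal H$ also contains many nonlinear functions of the true embedding.

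**Lemma 1.** A vector $g\in\mathbb R^{\mathcal S}$ belongs to $\mathcal H$ if and only if $G\succeq gg^\top$ for the Gram matrix $G$ of some feasible embedding.

Necessity is the Cauchy–Schwarz inequality. For sufficiency, take an embedding with Gram matrix $G-gg^\top$ and append $g$ as one more coordinate.

### 2.2. Learning Framework

Let $(s^i,y^i)_{i=1}^n$ be independent copies of $(S,Y)$. For a loss $V$, the embedding learner solves
$$
\min_{f\in\mathcal F_M,\ \mathcal X\in\mathcal D}\ n^{-1}\sum_{i=1}^nV\big(f(\mathcal X(s^i)),y^i\big).\tag{1}
$$
Here $\mathcal F_1=\{x\mapsto\beta^\top x:\|\beta\|\le B\}$. The ReLU networks of depth $M+1$ are
$$
\mathcal F_{M+1}=\Big\{\sum_ja_j\max(f_j,0): f_j\in\mathcal F_M,\ \sum_j|a_j|\le1\Big\}.
$$
Neither the width nor the embedding dimension is restricted.

## 3. Theory

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Given items $s^1,\dots,s^n$, let $U_n(\mathcal X)$ be the fraction of the $n^3$ index triples $(i,j,l)$ for which $(s^i,s^j,s^l)$ is counted in $U(\mathcal X)$.

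**Theorem 1.** The following hold for every ranking and all $s^1,\dots,s^n\in\mathcal S$.

(a) For feasible embeddings,
$$
\mathbb E\sup_{\mathcal X\in\mathcal D}\Big\|\sum_i\sigma_i\mathcal X(s^i)\Big\|^2\le c\,n\log(2n).
$$

(b) If the supremum is taken over all unit-ball embeddings with $U_n(\mathcal X)\le C$, the expectation is at most $c\{n\log^3(2n)+\sqrt C\,n^2\}$.

For one fixed embedding on the unit sphere, the expectation in (a) equals $n$. Choosing the embedding after seeing the signs therefore gains at most a logarithmic factor.

The term $\sqrt C\,n^2$ cannot be improved. Split $n$ items into $t$ equal clusters, with each item ranking its own cluster first. Map item $i$ in cluster $a$ to $(e_a,\sigma_ie_a)/\sqrt2$, where the $e_a$ are orthonormal. Only triples inside one cluster can be violated, so $U_n\le t^{-2}$. The squared norm is at least $n^2/(2t)$.

The proof rests on the next lemma. Give each $i\in\{1,\dots,n\}$ a linear order on the other indices. Call an undirected graph *admissible* if the neighborhood of each vertex is an initial segment of its order. Let $\mathcal A$ be the family of these graphs, identified with their adjacency matrices. For $\mathcal B\subseteq\mathcal A$, let $\Gamma(\mathcal B)$ be the graph of pairs on which the members of $\mathcal B$ do not all agree. Let $w_0$ be the least power of two with $w_0\ge n$.

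**Lemma 2.** There are successively finer partitions $\mathcal P_w$ of $\mathcal A$, for $w=w_0,w_0/2,\dots,1$, with $\mathcal P_{w_0}=\{\mathcal A\}$ and $\log_2|\mathcal P_w|\le96n/w$, such that every $\mathcal B\in\mathcal P_w$ satisfies
$$
\|\Gamma(\mathcal B)\|\le5w,\qquad \sum_{i,j}\Gamma(\mathcal B)_{ij}\le3nw.
$$

## 4. Ordinal Embedding Regression and Classification

Assume that $V(\cdot,y)$ is $L$-Lipschitz on $[-B,B]$ for every $y$.

**Corollary 1 (Linear and deep predictors).** For every distribution of $(S,Y)$, a global minimizer of (1) satisfies
$$
\mathbb E\,V\big(\hat f(\hat{\mathcal X}(S)),Y\big)-\inf_{f\in\mathcal F_M,\,\mathcal X\in\mathcal D}\mathbb E\,V\big(f(\mathcal X(S)),Y\big)\le c\,2^MLB\sqrt{\frac{\log(2n)}n}.
$$
The same holds when (1) and the infimum are restricted to a fixed subclass.

**Corollary 2 (Incorrect comparisons).** Draw $2n$ examples and reveal the first $n$ labels. Minimize the training loss over $\mathcal F_M$ and the unit-ball embeddings of these items with $U_{2n}\le C$. The average loss on the other $n$ examples exceeds the smallest one attainable under the same constraints by at most
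$$
c\,2^MLB\{n^{-1/2}\log^{3/2}(2n)+C^{1/4}\}
$$
in expectation.

Corollary 2 uses only comparisons among the sampled items. The next lemma shows that the logarithm in Theorem 1(a) limits every learning method.

**Lemma 3.** Let $m\ge9$ and $N=2^{5m+2}$. There are a ranking of $N$ items and a subset of at least $N/4$ items on which $\mathcal H$ realizes every pattern of values $\pm\gamma$, whenever
$$
\gamma^2\le\frac{m-8}{8192\,N}.
$$

In the *regression model*, $|Y|\le1$ and $g^*(s)=\mathbb E(Y\mid S=s)$ belongs to $\mathcal H$. In the *margin model*, $Y\in\{-1,1\}$ and some $g\in\mathcal H$ has $Yg(S)\ge\gamma$ almost surely. Estimators may use the whole ranking.

**Theorem 2 (Minimax rates).** Let $n\ge2$, and let $\gamma>0$ be smaller than an absolute constant. In the regression and margin models, respectively,
$$
\sup_{(\mathcal S,\prec)}\ \inf_{\hat g}\ \sup_P\ \mathbb E\big(\hat g(S)-g^*(S)\big)^2\asymp\sqrt{\frac{\log n}{n}},
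$$
$$
\sup_{(\mathcal S,\prec)}\ \inf_{\hat y}\ \sup_P\ \mathbb P\big(\hat y(S)\ne Y\big)\asymp\min\Big\{1,\frac{\log(1/\gamma)}{\gamma^2n}\Big\}.
$$

The learner (1) with $M=B=1$ and squared loss attains the first rate. With $M=1$, $B=1/\gamma$ and hinge loss, its misclassification probability is at most $c\sqrt{\log(2n)/(\gamma^2n)}$. It therefore reaches any fixed small error with the optimal order $\gamma^{-2}\log(1/\gamma)$ of labels.

Our lower bounds do not depend on allowing ties. Each ranking that we construct comes from a symmetric dissimilarity matrix $\delta$ with zero diagonal and no ties within a row. For small $\varepsilon>0$, the Gram matrix $I-\varepsilon\delta$ satisfies all comparisons strictly. Averaging it with a feasible Gram matrix removes all ties, and by Lemma 1 this costs only a factor $\sqrt2$ in $\gamma$.

## 5. Computation for Ordinal Embedding

For $M=1$, Lemma 1 turns (1) into
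$$
\min_{G,g}\ n^{-1}\sum_iV(g_{s^i},y^i)\quad\text{subject to}\quad
\begin{pmatrix}G&g\\g^\top&B^2\end{pmatrix}\succeq0,\qquad G_{ss}\le1,
$$
$$
G_{tt}-2G_{st}\le G_{uu}-2G_{su}\quad\text{whenever }u\text{ immediately follows }t\text{ in }\prec_s.
$$
For hinge or squared loss this is a semidefinite program of size polynomial in $|\mathcal S|$ and $n$, so the global minimum is accessible. It combines the kernel learning program of Lanckriet et al. (2004) with the ordinal constraints of Agarwal et al. (2007). We make no computational claim for $M>1$.

## 6. Connections With Other Methods

### 6.1. Two-Stage Method

A lower bound for two-stage methods must restrict the second stage, since an arbitrary learner on a one-hot embedding can imitate any procedure. As in Lemma 5 of Dai, Shen, and Wang (2022), we consider linear prediction on a fixed embedding $\widetilde{\mathcal X}$. Its dimension is unrestricted, so all kernels are included. It may depend on the ranking, the distribution of $S$ and the sampled items, and it need not be feasible.

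A *linear smoother* is an estimator that is affine in the labels, with coefficients depending on this same information. Ridge and principal component regression on $\widetilde{\mathcal X}$ with fixed tuning are examples.

A *span method* returns $\hat\beta^\top\widetilde{\mathcal X}+\hat\beta_0$, where $\hat\beta$ lies in the span of $\widetilde{\mathcal X}(s^1),\dots,\widetilde{\mathcal X}(s^n)$. This covers a ridge penalty with any loss and any data-driven penalty level.

**Theorem 3.** Let $q\ge2$ be a power of two, $N=64q^5$ and $\gamma^2=1/(1024q^3)$, so that $N\asymp\gamma^{-10/3}$. There is a ranking of $N$ items, together with $N$ mutually orthogonal vectors $y\in\{-1,1\}^N$, such that every $\gamma y$ lies in $\mathcal H$. With $S$ uniform, the following hold.

(a) If $q$ is the least such power with $q^8\ge n$, every linear smoother has worst-case risk at least $c\,n^{-3/8}$ in the regression model.

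(b) For every span method, one of the noiseless tasks $Y=y(S)$ gives $\mathbb E(\hat g(S)-Y)^2\ge1-(n+1)/N$.

In (a), the embedding learner has risk $O(\sqrt{\log n/n})$. In (b), take $B=1/\gamma$ and add the convex constraints $|g_s|\le1$, under which squared loss is 4-Lipschitz. Corollary 1 then gives any fixed small squared error from $O(\gamma^{-2}\log(1/\gamma))$ labels.

The passage from orthogonality to (a) and (b) follows Donoho, Liu, and MacGibbon (1990) and Warmuth and Vishwanathan (2005). Learned and fixed features have been separated in other models; see, for example, Barzilai (2026). The new point is that so many orthogonal large-margin tasks can share all their distance comparisons.

### 6.2. Quadratic Losses and Kernel Learning

Let $Q\succeq0$, and let $X$ be the matrix with columns $\mathcal X(s)$. Then
$$
\{X^\top\beta:\operatorname{Tr}(XQX^\top)\le2C,\ \|\beta\|\le B\}=\{g:g^\top Qg\le2CB^2\}.
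$$
One inclusion bounds a spectral norm by a trace, and the other takes $X=g^\top/B$. Linear embedding learning with a graph loss thus searches one fixed ellipsoid, as a kernel method does.

Bounding a family of kernels through a Rademacher chaos is due to Ying and Campbell (2009). Chaining in both the Frobenius and spectral norms is standard (Talagrand 2014). Lemma 2 supplies the entropy estimate that these methods need. Estimates for bivariate monotone matrices (Chatterjee, Guntuboyina, and Sen 2018) concern rows that share one order.

Treating the rows separately would give $n^{3/2}$ in Theorem 1(a), and hence $\gamma^{-4}$ labels. The same order arises when a kernel is used only as a similarity function (Srebro 2007). The improvement comes from the symmetry of distances.

## 7. Conclusion and Summary

For margin-based prediction, replacing an embedding by its comparisons costs exactly one logarithmic factor in the worst-case number of labels. Embedding learning attains this cost, whereas the two-stage methods of Section 6.1 lose a polynomial factor. We do not know whether the exponents in Theorem 3 or the power of the logarithm in Theorem 1(b) are optimal. Our results also require each item to rank all the others under consideration. Sparse sets of comparisons are not covered.

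## Supplementary Materials

### S.1. Proof of Lemma 2

For nonempty $\mathcal B\subseteq\mathcal A$, let $I_i$ be the neighborhood of $i$ in $\Gamma(\mathcal B)$. It is an interval in the order of $i$. By symmetry, $j\in I_i$ if and only if $i\in I_j$.

If $j$ is the $r$th element of $I_i$, define its depth by $d_i(j)=\min(r,|I_i|+1-r)$. Put $d_i(j)=0$ for $j\notin I_i$. Let $\Phi(\mathcal B)=\sum_i|I_i|^2$, and call $\mathcal B$ *$w$-fine* if
$$
\sum_id_i(j)^2\le w^3\quad\text{for every }j.
$$
The whole family $\mathcal A$ is $w_0$-fine.

*Step 1: Properties of a $w$-fine family.* Since $\sum_jd_i(j)^2\ge|I_i|^3/12$, we have $\sum_i|I_i|^3\le12nw^3$. Hölder's inequality gives
$$
\sum_i|I_i|\le3nw,\qquad\Phi(\mathcal B)\le6nw^2.\tag{2}
$$

Let $E_{ij}=1\{d_i(j)>w\}$. Each positive depth occurs at most twice in a row, so $\sum_{j:d_i(j)>w}d_i(j)^{-2}\le2/w$. By Cauchy–Schwarz,
$$
\|Ev\|^2\le\frac2w\sum_{i,j}d_i(j)^2v_j^2\le2w^2\|v\|^2.
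$$
The edges with depth at most $w$ at both endpoints form a graph $\Gamma_0$ of maximum degree at most $2w$. Entrywise, $\Gamma(\mathcal B)\le\Gamma_0+E+E^\top$. Hence $\|\Gamma(\mathcal B)\|\le(2+2\sqrt2)w\le5w$.

*Step 2: Splitting.* Suppose that $\mathcal B$ is not $w$-fine, and choose $j$ with $\sum_{i\in I_j}d_i(j)^2>w^3$. Order $I_j$ by the order of $j$, and let $i_0$ be a median for the weights $d_i(j)^2$. Split $\mathcal B$ according to the entry $A_{ji_0}$. Both parts are nonempty.

In the part with $A_{ji_0}=1$, every $i\in I_j$ up to and including $i_0$ is adjacent to $j$. Such an $i$ is then adjacent to everything that precedes $j$ in its own order. So $I_i$ loses at least $d_i(j)$ elements.

In the other part, every $i\in I_j$ from $i_0$ onward is nonadjacent to $j$, and hence to everything after $j$ in its own order. Again $I_i$ loses at least $d_i(j)$ elements.

No interval grows, and $a^2-(a-d)^2\ge d^2$ for $0\le d\le a$. Thus $\Phi$ falls by more than $w^3/2$ in both parts.

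*Step 3: Counting.* Starting from a $2w$-fine cell, split until all parts are $w$-fine. By (2), the initial potential is at most $24nw^2$, so each branch has at most $48n/w$ splits. This defines $\mathcal P_w$ from $\mathcal P_{2w}$. Summing over scales gives $\log_2|\mathcal P_w|\le96n/w$. ∎

### S.2. Proof of Theorem 1

For a matrix $\Delta$ with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin 2013) states that
$$
\mathbb P(|\sigma^\top\Delta\sigma|>t)\le2\exp\{-c\min(t^2/\|\Delta\|_F^2,\ t/\|\Delta\|)\}.
$$
For a family of at most $e^H$ such matrices, with $H\ge1$, a union bound therefore gives
$$
\mathbb E\max_\Delta|\sigma^\top\Delta\sigma|\le c\Big(\sqrt H\max_\Delta\|\Delta\|_F+H\max_\Delta\|\Delta\|\Big).\tag{3}
$$

*Reduction to graphs.* Order the indices $j\ne i$ by $\prec_{s^i}$, breaking ties between repeated items by index. Let $r_i(j)$ be the resulting rank. Write $x_i=\mathcal X(s^i)$, $D_{ij}=\|x_i-x_j\|^2$ and $T=\sum_i\sigma_i$. For any $i$,
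$$
\Big\|\sum_j\sigma_j(x_j-x_i)\Big\|^2=T\sum_j\sigma_jD_{ij}-\tfrac12\sigma^\top D\sigma.
$$
Let $A^\theta$ be the graph joining $i\ne j$ when $D_{ij}\le\theta$. Then $D_{ij}=\int_0^4(1-A^\theta_{ij})\,d\theta$ for $i\ne j$.

Let $R$ be the largest absolute sum of the signs over a final segment of any of the $n$ orders. Hoeffding's inequality gives $\mathbb ER^2\le cn\log(2n)$. Suppose that, for some $i$, row $i$ of every $A^\theta$ differs from an initial segment in at most $\eta$ places. Substituting the integral gives
$$
\Big\|\sum_j\sigma_jx_j\Big\|^2\le2T^2+8|T|(R+\eta)+4n+4\sup_\theta\sigma^\top A^\theta\sigma.\tag{4}
$$

*Part (a).* Every $A^\theta$ is admissible, and $\eta=0$. Choose a representative of each cell in Lemma 2, taking the empty graph for $\mathcal A$ at scale $w_0$. For $A\in\mathcal A$, let $A_w$ represent its cell in $\mathcal P_w$.

The increment $A_w-A_{2w}$ takes at most $2^{96n/w}$ values. Its entries are dominated in absolute value by $\Gamma(\mathcal B)$ for a cell $\mathcal B\in\mathcal P_{2w}$. Its spectral norm is thus at most $10w$, and its squared Frobenius norm is at most $6nw$. By (3), each scale contributes at most $cn$. Also $|\sigma^\top(A-A_1)\sigma|\le3n$. Therefore
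$$
\mathbb E\max_{A\in\mathcal A}|\sigma^\top A\sigma|\le cn\log(2n),
$$
and (4) proves (a).

*Part (b).* Let $A=A^\theta$ have degrees $\tau_i$. Define $A^\circ_{ij}=1\{r_i(j)\le\tau_i\}$ for $i\neq j$, with zero diagonal. If row $i$ of $A$ and $A^\circ$ differ in $2e_i$ places, then at least $e_i^2$ comparisons anchored at $i$ are violated. Hence $A$ and $A^\circ$ differ in at most $2\sqrt Cn^2$ entries. The anchor with fewest violations permits $\eta=2\sqrt Cn$ in (4). Since $A$ is symmetric, the counts $\kappa_i=\#\{j:A^\circ_{ij}\ne A^\circ_{ji}\}$ satisfy $\sum_i\kappa_i\le4\sqrt Cn^2$.

For each dyadic $w\le w_0$, draw $k=\lceil16(n/w)\log(2n)\rceil$ indices independently and uniformly. Let $\tau_i^w$ be the least $\tau\in\{0,\dots,n-1\}$ that minimizes the number of draws $j\ne i$ with $A^\circ_{ji}\ne1\{r_i(j)\le\tau\}$.

Suppose that $h=|\tau-\tau_i|>\max(w,4\kappa_i)$. Of the $h$ indices that distinguish $\tau$ from $\tau_i$, at least $3h/4$ favor $\tau_i$. By Chernoff's bound, $\tau$ does at least as well as $\tau_i$ with probability at most
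$$
\Big\{1-\Big(\sqrt{3h/(4n)}-\sqrt{h/(4n)}\Big)^2\Big\}^k\le e^{-kh/(8n)}\le(2n)^{-2}.
$$
So some draw gives $|\tau_i^w-\tau_i|\le\max(w,4\kappa_i)$ for every $i$. Fix such a draw. The vector $\tau^w$ is determined by the drawn indices and their degrees, so it lies in a fixed set of size at most $n^{2k}$.

Process the scales in decreasing order. *Close* a pair $\{i,j\}$ at the first scale at which an endpoint $i$ has $|r_i(j)-\tau_i^w|>w$, using the smaller index if both do. Assign the pair the value $1\{r_i(j)\le\tau_i^w\}$. Let $\Delta_w$ be the graph of pairs closed at scale $w$ with value one.

These pairs were open at scale $2w$, so $\Delta_w$ has maximum degree at most $4w+1$. It is determined by $(\tau^{w'})_{w'\ge w}$, so it lies in a fixed family of log-cardinality at most $c(n/w)\log^2(2n)$. By (3), each scale contributes at most $cn\log^2(2n)$.

At most $3n$ pairs are never closed. If endpoint $i$ assigns a value other than $A^\circ_{ij}$, then $r_i(j)$ lies between $\tau_i^w$ and $\tau_i$. This forces $w<|\tau_i^w-\tau_i|\le4\kappa_i$, and hence $|r_i(j)-\tau_i|\le4\kappa_i$. Over all scales, at most $8\kappa_i+1$ indices $j$ are affected in this way.

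Thus $A$ and $\sum_w\Delta_w$ differ in at most $c(n+\sqrt Cn^2)$ entries. Summing over scales and applying (4) proves (b). ∎

### S.3. Proofs of Corollaries 1 and 2

Write $\mathfrak R(\mathcal G)=n^{-1}\mathbb E\sup_{g\in\mathcal G}|\sum_i\sigma_ig(s^i)|$. Theorem 1(a) gives $\mathfrak R(\mathcal F_1\circ\mathcal D)\le cB\sqrt{\log(2n)/n}$.

Absolute convex hulls leave $\mathfrak R$ unchanged. Coordinatewise 1-Lipschitz maps that fix zero increase it by at most a factor of two (Ledoux and Talagrand 1991, Theorem 4.12). Apply these facts to each layer, and then to $\{V(\cdot,y^i)-V(0,y^i)\}/L$. Symmetrization gives Corollary 1.

For Corollary 2, the excess test loss is at most twice the largest absolute difference between test and training losses. The constraint set is unchanged when examples $i$ and $n+i$ are exchanged. Exchanging them at random bounds the expectation of this largest difference by the Rademacher complexities of the two halves. The terms $V(0,y)$ may be subtracted first, since they cancel in the excess loss. Each half has $U_n\le8C$, so Theorem 1(b) and the same contractions apply. ∎

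### S.4. Proof of Lemma 3

Let $b=2^m$, and write $\oplus$ for the bitwise exclusive or of integers. A sign vector is *balanced* if its entries sum to zero. Step 1 gains a fixed amount at each dyadic scale, in the spirit of the matching lower bound of Ajtai, Komlós, and Tusnády (1984). The other steps convert this gain into a margin.

*Step 1: A monotone matrix correlated with random signs.* Let $y,y'$ be independent uniform balanced vectors indexed by $\{0,\dots,b-1\}$. We construct $A(y,y')\in[0,1]^{b\times b}$ whose rows and columns are nonincreasing in $x\oplus x'$, where $(x,x')$ is the position of the entry.

A block at level $j$ is a set of indices with the same $j$ leading bits. At stage $j$, a collection of *active* rectangles $J\times J'$ matches the row blocks at level $j$ bijectively with the column blocks. Active entries equal $1/2$. In each row and column, earlier entries equal one and later entries equal zero. Initially the whole matrix is active.

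Split each active rectangle by the next bit. The near rectangles $J_0\times J_0'$ and $J_1\times J_1'$ precede the two far rectangles. Let $a_0,a_1,a_0',a_1'$ be the sums of $y$ and $y'$ over these halves. Put $a=a_0+a_1$ and $a'=a_0'+a_1'$.

- If $aa'\ge0$, set the near rectangles to one and keep the far ones active.
- If $aa'<0$, set the far rectangles to zero and keep the near ones active.

The stated structure is preserved. In both cases, $y^\top Ay'$ changes by
$$
\tfrac14|aa'|+\tfrac14(a_0-a_1)(a_0'-a_1').
$$
The block sums at level $j$ determine the active rectangles. Given these sums, the second term has mean zero, as is seen by exchanging the two halves of $J$ in $y$.

For $1\le j\le m-8$, the block length $\ell=2^{m-j}$ lies in $[256,b/2]$. A sum of $t$ independent signs has all atoms at most $t^{-1/2}$, and a sum of $b$ signs vanishes with probability at least $(2b)^{-1/2}$. Conditioning on balance shows that a block sum has all atoms at most $2\ell^{-1/2}$. Block sums are even, so each fixed block has
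$$
\mathbb P(|a|<\sqrt\ell/16)\le2\ell^{-1/2}(\sqrt\ell/16+1)\le\tfrac14.
$$
Each block belongs to exactly one active rectangle. On average, at least $2^{j-1}$ active rectangles therefore have $|aa'|\ge\ell/256$. Stage $j$ gains at least $b/2048$ in expectation, and the other stages have nonnegative expected gain. After stages $0,\dots,m-1$,
$$
\rho:=b^{-2}\,\mathbb E\,y^\top A(y,y')y'\ge\frac{m-8}{2048\,b}.\tag{5}
$$
Note also that $\rho\le1$ and $A(-y,-y')=A(y,y')$.

*Step 2: The ranking.* Take $k=4b^4$ groups of $b$ items, so that $N=kb$. Denote items by $(u,x)$, with $0\le u<k$ and $0\le x<b$. For each ordered pair $u\ne v$, draw an independent uniform permutation $\pi_{uv}$ of $\{0,\dots,b-1\}$. Let $\pi_{uu}$ be the identity. Rank by
$$
\delta\big((u,x),(v,x')\big)=b\,(u\oplus v)+\big(\pi_{uv}(x)\oplus\pi_{vu}(x')\big).
$$
This dissimilarity is symmetric, vanishes on the diagonal, and has no ties within a row.

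*Step 3: The Gram matrices.* Fix $y=(y_u)\in\{-1,1\}^N$, balanced in each group. Define a symmetric block matrix $F$ by $F_{uu}=\mathbf1\mathbf1^\top$ and, for $u<v$,
$$
F_{uv}(x,x')=A\big(y_u\circ\pi_{uv}^{-1},\,y_v\circ\pi_{vu}^{-1}\big)\big(\pi_{uv}(x),\pi_{vu}(x')\big).
$$
The mean of this entry depends only on the two signs $y_u(x)$ and $y_v(x')$. By the sign symmetry of $A$, it depends only on their product. It therefore equals $\alpha+\rho y_u(x)y_v(x')$, where $\alpha\in[0,1]$ is the expected average entry of $A$. Consequently,
$$
\mathbb EF-\rho yy^\top=\alpha\mathbf1\mathbf1^\top+\operatorname{blockdiag}\big((1-\alpha)\mathbf1\mathbf1^\top-\rho y_uy_u^\top\big)\succeq-bI.
$$

The matrix $W=F-\mathbb EF$ has zero diagonal blocks, independent centered blocks above the diagonal, and entries in $[-1,1]$. In the block expansion of $\mathbb E\operatorname{Tr}W^4$, a closed walk $(u_1,u_2,u_3,u_4)$ contributes only if $u_1=u_3$ or $u_2=u_4$. Each such walk contributes at most $b^4$. Hence
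$$
\mathbb E\|W\|^4\le2k^3b^4=k^4/2,
$$
and $\|W\|\le k$ with probability at least $1/2$.

Let $K((u,x),(v,x'))=k-(u\oplus v)$. This matrix is positive semidefinite, because
$$
k-(u\oplus v)=1+\sum_{0\le i<\log_2k}2^i\,1\{u\text{ and }v\text{ agree in bit }i\}.\tag{6}
$$
When $\|W\|\le k$, we obtain
$$
G:=\frac{K+F+2kI}{4k}\succeq\frac\rho{4k}\,yy^\top.
$$

The diagonal of $G$ is constant and at most one. Each row is nonincreasing in $\delta$. Within a group, this follows from the monotonicity of the blocks of $F$. Between successive groups, $K$ falls by one while $F$ rises by at most one. Thus $G$ is the Gram matrix of a feasible embedding. Lemma 1 and (5) give $\gamma y\in\mathcal H$.

*Step 4: One ranking for many labelings.* By averaging, some choice of the permutations works for at least half of the groupwise balanced $y$. The number of these labelings is at least $2^{N-1}(2b)^{-k/2}\ge2^{0.9N}$. This exceeds $\sum_{i\le N/4}\binom Ni\le2^{0.82N}$. By the Sauer–Shelah lemma, they shatter a set of at least $N/4$ items. ∎

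### S.5. Proof of Theorem 2

*Regression.* The upper bound is Corollary 1, since squared loss is 4-Lipschitz on $[-1,1]$.

For the lower bound, take the least $N$ in Lemma 3 with $N^2\ge n\log n$, and take the largest permitted $\gamma$. Then $\gamma^2\asymp\sqrt{\log n/n}$ and $n\gamma^2/N\le c$. Let $S$ be uniform on the shattered set, and let $Y=\pm1$ have conditional means $\pm\gamma$.

Two patterns that differ at one item give sample distributions with Kullback–Leibler divergence at most $cn\gamma^2/N\le c$. Under a uniform prior on patterns, every estimator therefore gets each sign wrong with probability bounded away from zero (Assouad's lemma; Tsybakov 2009, Theorem 2.12). Its risk is at least $c\gamma^2$.

*Classification.* Let $\nu$ be the largest size of a set on which $\mathcal H$ realizes every labeling with margin $\gamma$. The one-inclusion predictor has error at most $\nu/(n+1)$ (Haussler, Littlestone, and Warmuth 1994). Alon et al. (2021) give the version for partial concept classes, which applies here. Conversely, every method has worst-case error at least $c\min(1,\nu/n)$ when $\nu\ge2$ (Devroye, Györfi, and Lugosi 1996, Chapter 14).

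Applying Theorem 1(a) to a shattered set gives $(\nu\gamma)^2\le c\nu\log(2\nu)$. Hence $\nu\le c\gamma^{-2}\log(1/\gamma)$ for every ranking. Taking the largest $N$ that Lemma 3 permits for $\gamma$ gives a ranking with $\nu\ge c\gamma^{-2}\log(1/\gamma)$. ∎

### S.6. Proof of Theorem 3

*The ranking.* Let $d=64q^2$. The items are triples $s=(z,u,x)\in\mathbb F_q^2\times\{0,\dots,q-1\}\times\mathbb F_d$. Assign distinct pairs $(a,a')\in\mathbb F_d^2$ to the $q^3$ pairs $(z,u)$. Define unit vectors in $\mathbb R^d$ by
$$
e_s(\theta)=d^{-1/2}(-1)^{\operatorname{tr}(a\theta^5+a'\theta^3+x\theta)},\qquad\theta\in\mathbb F_d,
$$
where $\operatorname{tr}$ is the trace to $\mathbb F_2$.

A polynomial $f$ over $\mathbb F_d$ of odd degree $r$ satisfies $|\sum_\theta(-1)^{\operatorname{tr}f(\theta)}|\le(r-1)\sqrt d$ (Carlitz and Uchiyama 1957). Hence $|\langle e_s,e_{s'}\rangle|\le4/\sqrt d=1/(2q)$ for $s\ne s'$.

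Let $\Lambda_1,\dots,\Lambda_{q+1}$ be the lines through the origin of $\mathbb F_q^2$. Put $\lambda(z)=j$ for $z\in\Lambda_j\setminus\{0\}$, and $\lambda(0)=0$. Sort the unordered pairs of distinct items lexicographically by
$$
\big(1\{z\ne z'\},\ u\oplus u',\ \lambda(z-z'),\ -\langle e_s,e_{s'}\rangle\big),
$$
breaking ties in a fixed way. Let $\delta(s,s')$ be the position of $\{s,s'\}$ in this list, put $\delta(s,s)=0$, and rank by $\delta$.

*The tasks.* For a character $\psi$ of $(\mathbb F_q^2,+)$, a character $\chi$ of $(\{0,\dots,q-1\},\oplus)$ and $\theta\in\mathbb F_d$, set
$$
y(s)=\sqrt d\,\psi(z)\chi(u)e_s(\theta).
$$
These $N$ sign vectors are orthogonal. For different $\theta$, sum over $x$. For equal $\theta$, use the orthogonality of characters.

Fix one task. Every character has the form $\psi(z)=(-1)^{\operatorname{tr}(\xi\cdot z)}$, so $\psi$ is trivial on some line $\Lambda_j$. Define
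$$
\begin{aligned}
G_{ss'}={}&2q\,1\{z=z'\}+2\big(q-(u\oplus u')\big)+2\sum_{i<j}1\{z-z'\in\Lambda_i\}\\
&+1\{z-z'\in\Lambda_j\}\big(1+q\,1\{\chi(u\oplus u')=1\}\langle e_s,e_{s'}\rangle\big).
\end{aligned}
$$
Every term is positive semidefinite, by (6) and the Schur product theorem. The diagonal is constant and at most $8q$.

We check that the off-diagonal entries are nonincreasing in $\delta$.

- For $z\ne z'$, the last two terms sum to 2 when $\lambda<j$, to a value in $[1/2,3/2]$ when $\lambda=j$, and to 0 when $\lambda>j$.
- For $z=z'$, their sum varies in an interval of length one.
- In both cases, with the first three sorting coordinates fixed, the sum is nondecreasing in $\langle e_s,e_{s'}\rangle$.
- An increase in $u\oplus u'$ lowers the second term by at least two, which offsets any change in that sum.
- Entries with $z=z'$ are at least $2q+2$, and all others are at most $2q+2$.

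Thus $G/(8q)$ is a feasible Gram matrix. As kernels,
$$
1\{z-z'\in\Lambda_j\}\succeq\frac{\psi(z)\psi(z')}q,\qquad
1\{\chi(u\oplus u')=1\}\succeq\frac{\chi(u)\chi(u')}2,\qquad
\langle e_s,e_{s'}\rangle\succeq e_s(\theta)e_{s'}(\theta).
$$
The first inequality follows by expanding the indicator in the $q$ characters that are trivial on $\Lambda_j$. Taking Schur products gives $G\succeq yy^\top/(2d)$, so $G/(8q)\succeq\gamma^2yy^\top$. By Lemma 1, $\gamma y\in\mathcal H$.

*Part (a).* Draw $y$ uniformly from the tasks and their negatives, so that $\mathbb Ey=0$ and $\mathbb Eyy^\top=I$. Let $Y=\pm1$ have conditional mean $\gamma y(S)$. Condition on the sampled items.

The labels have variance one. Two labels have covariance $\gamma^2$ if they belong to the same item, and zero otherwise. Likewise, $\gamma y(s)$ has covariance $\gamma^2$ with each label at $s$ and zero with the others. If $s$ was sampled $n_s$ times, the best affine predictor of $\gamma y(s)$ therefore has mean squared error
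$$
\frac{\gamma^2(1-\gamma^2)}{1-\gamma^2+n_s\gamma^2}\ge\frac{\gamma^2}{1+2n_s\gamma^2}.
$$
By Jensen's inequality, the average risk is at least $\gamma^2/(1+2n\gamma^2/N)$. Since $q^8\asymp n$, this is at least $c\,n^{-3/8}$.

*Part (b).* Given the sampled items and the embedding, $\hat g$ lies in a subspace of $\mathbb R^N$ of dimension at most $n+1$ that does not depend on the task. Let $\Pi$ be the orthogonal projection onto it. Since the tasks are orthogonal, the average of $N^{-1}\|y-\Pi y\|^2$ over them equals $1-\operatorname{Tr}(\Pi)/N\ge1-(n+1)/N$. Taking expectations over the sampled items completes the proof. ∎

## References

Agarwal, S., Wills, J., Cayton, L., Lanckriet, G., Kriegman, D., and Belongie, S. (2007), "Generalized Non-Metric Multidimensional Scaling," in *AISTATS*.

Ajtai, M., Komlós, J., and Tusnády, G. (1984), "On Optimal Matchings," *Combinatorica*, 4, 259–264.

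Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021), "A Theory of PAC Learnability of Partial Concept Classes," in *FOCS*.

Arias-Castro, E. (2017), "Some Theory for Ordinal Embedding," *Bernoulli*, 23, 1663–1693.

Arvanitakis, D., Chatziafratis, V., Luo, Y., and Makarychev, K. (2026), "Optimal VC Dimension of Contrastive Learning With Margin," arXiv no. 2609.38834.

Barzilai, D. (2026), "A Distribution-Free Separation Between Learned and Fixed Features," arXiv no. 2610.25335.

Carlitz, L., and Uchiyama, S. (1957), "Bounds for Exponential Sums," *Duke Mathematical Journal*, 24, 37–41.

Chatterjee, S., Guntuboyina, A., and Sen, B. (2018), "On Matrix Estimation Under Monotonicity Constraints," *Bernoulli*, 24, 1072–1100.

Dai, B., Shen, X., and Wang, J. (2022), "Embedding Learning," *Journal of the American Statistical Association*, 117, 307–319.

Devroye, L., Györfi, L., and Lugosi, G. (1996), *A Probabilistic Theory of Pattern Recognition*, New York: Springer.

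Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990), "Minimax Risk Over Hyperrectangles, and Implications," *The Annals of Statistics*, 18, 1416–1437.

Ellenberg, J. S., and Jain, L. (2019), "Convergence Rates for Ordinal Embedding," arXiv no. 1904.12994.

Haussler, D., Littlestone, N., and Warmuth, M. K. (1994), "Predicting {0,1}-Functions on Randomly Drawn Points," *Information and Computation*, 115, 248–292.

Jain, L., Jamieson, K., and Nowak, R. (2016), "Finite Sample Prediction and Recovery Bounds for Ordinal Embedding," in *NeurIPS*.

Kleindessner, M., and von Luxburg, U. (2014), "Uniqueness of Ordinal Embedding," in *COLT*.

Kleindessner, M., and von Luxburg, U. (2017), "Kernel Functions Based on Triplet Comparisons," in *NeurIPS*.

Lanckriet, G., Cristianini, N., Bartlett, P., El Ghaoui, L., and Jordan, M. I. (2004), "Learning the Kernel Matrix With Semidefinite Programming," *Journal of Machine Learning Research*, 5, 27–72.

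Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Perrot, M., and von Luxburg, U. (2019), "Boosting for Comparison-Based Learning," in *IJCAI*, pp. 1844–1850.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18, no. 82.

Srebro, N. (2007), "How Good Is a Kernel When Used as a Similarity Measure?," in *COLT*.

Talagrand, M. (2014), *Upper and Lower Bounds for Stochastic Processes*, Berlin: Springer.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Warmuth, M. K., and Vishwanathan, S. V. N. (2005), "Leaving the Span," in *COLT*.

Ying, Y., and Campbell, C. (2009), "Generalization Bounds for Learning the Kernel," in *COLT*.
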